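\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Likelihood Ratio Tests for Tail Inflation in Arbitrary Dimension:\\
Limit Law and Loss of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on $\R^d$ has inflated tails if its density with respect to the standard Gaussian distribution is log-convex. We study the nonparametric likelihood ratio test of the standard Gaussian distribution against this alternative, for fixed $d$ and growing sample size $n$. Under the null hypothesis, the statistic is asymptotically normal in every dimension. From dimension four on it is asymptotically linear, so that the test is locally a score test in a single direction. The minimax separation rate in squared Hellinger distance is shown to be $(\log n)^{(d+1)/4}/n$, and the likelihood ratio test attains this exponent of the logarithm if and only if $d\le 3$. We also compute its exact detection boundary for sparse two-component Gaussian location mixtures. This is the Ingster--Donoho--Jin boundary if $d\le4$, and it is strictly worse if $d\ge5$.
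\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with distribution $P$. We want to test whether $P$ equals $P_o:=\NN(0,I_d)$. The alternative is the set $\PP$ of distributions whose density $f=dP/dP_o$ is log-convex. It contains all mixtures of distributions $\NN(\mu,\Sigma)$ with $\Sigma\succeq I_d$, in particular the sparse mixtures of \citet{I97} and \citet{DJ04}.

This shape constraint is a version of the tail inflation model of \citet{MP12}. For $d=1$, \citet{DMS21} showed that the maximum likelihood estimator exists, gave an algorithm for it, and proposed the resulting likelihood ratio test. The test needs no tuning parameters, and in their simulations it was more powerful than a version of higher criticism. They left its null distribution open and calibrated it by simulation. The definition makes sense in any dimension, which raises two questions. What is the limit law of the statistic? Does maximum likelihood automatically find all departures from $P_o$ that can be found? We answer both for every fixed $d$. The statistic is always asymptotically normal, but its power falls into three regimes.

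\paragraph{Dimensions one to three.}
The null statistic is of order $(\log n)^{(d+1)/2}$. The test attains the minimax separation rate over $\PP$, up to a factor $(\log n)^{o(1)}$ if $d=3$.

\paragraph{Dimension four.}
Under the null hypothesis, the error of the estimator is asymptotically deterministic, and the statistic is asymptotically a sum of independent terms. The test misses the minimax rate by a power of $\log n$, but it still attains the sparse detection boundary.

\paragraph{Dimensions five and higher.}
The null statistic is again asymptotically linear, and it is of order $n^{1-4/d}$. The test has nontrivial power at distance $n^{-1/2}$ in every fixed non-affine convex direction of at most quadratic growth. On the other hand, it misses the sparse detection boundary at every signal strength. For instance, it cannot detect a fraction $n^{-\beta}$ of observations shifted by any fixed multiple of $\sqrt{\log n}$ if $\beta>1/2+2/d$.

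\medskip

For univariate monotone densities, normal limits of related statistics go back to \citet{GP83}. In the Gaussian sequence model, likelihood ratio statistics for convex cones are squared norms of projections. Their asymptotic normality was established by \citet{GNP17} and \citet{HSS22}, and \citet{WWG19} characterised the testing radius and gave examples of suboptimality. These results do not cover density estimation. Here the likelihood is not quadratic, and for $d\ge5$ the order of the statistic is produced by fluctuations at the scale of single observations. In convex regression on polytopes, \citet{KGGS24} found the risk $n^{-4/d}$, up to logarithms, at affine functions for $d\ge5$. \citet{KPR23} showed that suboptimality of least squares is due to bias; see also the recent preprint \citet{RB26}. Theorem~\ref{thm:linear} rests on the same phenomenon. We are not aware of earlier limit laws or detection boundaries for the multivariate tail inflation test.

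Several ideas in the proofs are borrowed. Linearisation through leave-one-out differences is used by \citet{BL19} for transport costs, and normal approximation through partially resampled data by \citet{C08}. To control the overlap of two maximisers we couple their objective functions, as is customary for spin glasses.

\paragraph{Outline of the paper.}
Section~\ref{sec:general} defines the test and lists its finite-sample properties. Section~\ref{sec:null} describes the null distribution, and Section~\ref{sec:power} the power. Proofs are collected in Section~\ref{sec:proofs}, with two constructions deferred to Appendix~\ref{sec:technical}.

\section{General considerations}
\label{sec:general}

Let $\Theta$ be the set of convex functions $\theta:\R^d\to\R$. The likelihood ratio statistic is
\[
 T_n \ :=\ \sup\Bigl\{\sum_{i=1}^n\theta(X_i):\theta\in\Theta,\ \int e^\theta\,dP_o=1\Bigr\}
 \ =\ \sup_{\theta\in\Theta}\Lambda(\theta),
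 \qquad
 \Lambda(\theta):=\sum_{i=1}^n\theta(X_i)-n\int(e^\theta-1)\,dP_o .
\]
The second form follows by optimising over additive constants. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_o)$, and $\jx:=(1+|x|^2)^{1/2}$. The univariate existence result carries over as follows.

\begin{Lemma}
\label{lem:basic}
The functional $\Lambda$ has a unique maximiser $\hth\in\Theta$. It satisfies $\int e^{\hth}dP_o=1$ and is the maximum of $n$ affine functions which support it at $X_1,\ldots,X_n$. For $g\in\Theta$ with $|g|\le C\jx^2$,
\begin{equation}
\label{eq:VI}
 \sum_{i=1}^n g(X_i)\ \le\ n\int g\,e^{\hth}\,dP_o ,
\end{equation}
with equality for $g=\hth$. Adding $w\in\R^d$ to all observations adds $w\cdot\sum_iX_i+n|w|^2/2$ to $T_n$.
\end{Lemma}

By the last property, $T_n$ is the sum of $n|\bar X|^2/2$ and a function of the centred data. Hence its null distribution is continuous. For fixed $\alpha\in(0,1)$, the likelihood ratio test rejects if $T_n$ exceeds its null $(1-\alpha)$-quantile. Its power is denoted by $\pi_n(P)$.

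\begin{Lemma}
\label{lem:unbiased}
For all $n$, $d$ and $P\in\PP$ we have $\pi_n(P)\ge\alpha$.
\end{Lemma}

\section{The null distribution}
\label{sec:null}

From now on $d$ is fixed and $n\to\infty$. Let $m_n$ be the median of $T_n$ under $P_o$, and put
\[
 k_n\ :=\ (\log n)^{(d+1)/2}.
\]

\begin{Theorem}
\label{thm:clt}
Let $P=P_o$.

\noindent{\bf(a)} If $d\le3$, then $m_n\asymp k_n$. If $d=4$, then $k_n\log n\lesssim m_n\lesssim k_n(\log n)^2$. If $d\ge5$, then $m_n\asymp n^{1-4/d}$.

\noindent{\bf(b)} For every $d\ge1$ there are a constant $c>0$ and numbers $s_n>0$ with $c\,m_n\le s_n^2\le(2+o(1))m_n$ such that $(T_n-m_n)/s_n$ converges in distribution to $\NN(0,1)$.
\end{Theorem}

We do not determine the exact order of $m_n$ for $d=4$. What matters is that $k_n$ is the effective dimension of the model at fixed relative precision, and that $m_n$ is of larger order precisely when $d\ge4$.

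\begin{Theorem}
\label{thm:linear}
Let $d\ge4$ and $P=P_o$. There are deterministic, rotation invariant functions $\psi_n\in\Theta$ with $\int\psi_n\,dP_o=0$ and $\|\psi_n\|=1$ such that
\[
 \Bigl\|\sqrt{\frac{n}{2m_n}}\;\hth-\psi_n\Bigr\|\ =\ o_p(1)
 \qquad\text{and}\qquad
 \frac{T_n-m_n}{\sqrt{2m_n}}\ =\ \frac1{\sqrt n}\sum_{i=1}^n\psi_n(X_i)+o_p(1).
\]
Moreover, $s_n^2/m_n\to2$.
\end{Theorem}

Thus for $d\ge4$ the asymptotic variance of $2T_n$ is four times its centring constant, twice the ratio for a chi-squared distribution. The critical value is $m_n+(\Phi^{-1}(1-\alpha)+o(1))\sqrt{2m_n}$, where $\Phi$ is the standard Gaussian distribution function.

\section{Power}
\label{sec:power}

\subsection{Contiguous alternatives}

\begin{Corollary}
\label{cor:pitman}
Let $d\ge4$, let $h\in\Theta$ with $|h|\le C\jx^2$, and let $dP^{(n)}/dP_o$ be proportional to $\exp(h/\sqrt n)$. Then
\[
 \pi_n(P^{(n)})\ =\ \Phi\bigl(\langle\psi_n,h\rangle-\Phi^{-1}(1-\alpha)\bigr)+o(1).
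\]
If $d\ge5$ and $h$ is not affine, then $\liminf_n\pi_n(P^{(n)})>\alpha$.
\end{Corollary}

\subsection{Minimax separation}

For $P\in\PP$ with $f=dP/dP_o$ let $H^2(P):=\|\sqrt f-1\|^2$.

\begin{Theorem}
\label{thm:minimax}
{\bf(a)} For every $d\ge1$ and $\eta>0$ there are $c,C>0$ such that the following holds for large $n$. Every level $\alpha$ test has power at most $\alpha+\eta$ at some $P\in\PP$ with $nH^2(P)\ge c\sqrt{k_n}$. Some level $\alpha$ test has power at least $1-\eta$ at all $P\in\PP$ with $nH^2(P)\ge C\sqrt{k_n}$.

\noindent{\bf(b)} Let $P^{(n)}\in\PP$ and $D_n:=nH^2(P^{(n)})$. Then $\pi_n(P^{(n)})\to1$ if $d\in\{1,2,4\}$ and $D_n/\sqrt{m_n}\to\infty$, or if $d=3$ and $D_n\ge\sqrt{k_n}\,(\log n)^\eta$ for some $\eta>0$.

\noindent{\bf(c)} For every $d$, if $P^{(n)}=\NN(w_n,I_d)$ and $D_n=o(\sqrt{m_n})$, then $\pi_n(P^{(n)})\to\alpha$.
\end{Theorem}

So the likelihood ratio test loses a factor of order at least $\sqrt{\log n}$ if $d=4$, and a power of $n$ if $d\ge5$. Shifts could of course be detected by a separate test of the mean. The next result shows that the loss also affects the alternatives for which the test was designed.

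\subsection{Sparse mixtures}

For fixed $\beta\in(1/2,1)$ and $r>0$ let
\begin{equation}
\label{eq:sparse}
 P^{(n)}\ =\ (1-n^{-\beta})P_o+n^{-\beta}\NN(\mu_n,I_d),\qquad |\mu_n|^2=2r\log n .
\end{equation}
Put $\beta^*(r):=1/2+r$ for $r\le1/4$, and $\beta^*(r):=1-(1-\sqrt r)_+^2$ otherwise. If $\beta>\beta^*(r)$, no test has nontrivial asymptotic power \citep{I97,DJ04}; the coordinates orthogonal to $\mu_n$ carry no information. If $\beta<\beta^*(r)$, then $nH^2(P^{(n)})$ grows like a power of $n$, so consistent detection without knowledge of $\mu_n$ is possible in every fixed dimension by Theorem~\ref{thm:minimax}(a).

\begin{Theorem}
\label{thm:boundary}
Let $\beta_d:=\beta^*$ for $d\le4$. For $d\ge5$ let $\kappa:=1/2+2/d$ and
\[
 \beta_d(r)\ :=\ \max\Bigl\{\frac12+\frac{2}{d-2}\,\min\bigl(r,(1-2/d)^2\bigr),\ \ \kappa\,\beta^*(r/\kappa)\Bigr\}.
\]
Under \eqref{eq:sparse}, $\pi_n(P^{(n)})\to1$ if $\beta<\beta_d(r)$, and $\pi_n(P^{(n)})\to\alpha$ if $\beta>\beta_d(r)$. For $d\ge5$ and all $r>0$ we have $\beta_d(r)<\beta^*(r)$ and $\beta_d(r)\le\kappa$.
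\end{Theorem}

The two terms correspond to different mechanisms. In the first, the additional observations are noticed because they fall where the null estimator is already biased upwards. In the second, the estimator fits them, and the test behaves like an optimal test based on only $n^\kappa$ observations.

\section{Proofs}
\label{sec:proofs}

We write $\ell:=\log n$ and omit the index $n$ from $T_n,m_n,k_n$. Positive constants $c,C$ depend only on $d$ and other fixed parameters, and they may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. In all asymptotic arguments, $X_1,\ldots,X_n$ is a sample from $P_o$.

\subsection{Finite-sample properties}

If $\theta\in\Theta$, $\int e^\theta dP_o\le1$ and $w$ is a subgradient of $\theta$ at $x$, then integrating the exponential of the supporting affine function gives
\begin{equation}
\label{eq:slope}
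 \theta(x)+|w-x|^2/2\ \le\ |x|^2/2 .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basic}]
Take a maximising sequence with $\int e^\theta dP_o=1$ and $\sum_i\theta(X_i)\ge0$. By \eqref{eq:slope} it is locally bounded above, and its values and subgradients at $X_1$ are bounded. So a subsequence converges locally uniformly, and the limit is a maximiser by Fatou's lemma. It is unique by strict concavity. Replacing it with a maximum of supporting affine functions at the data does not decrease $\Lambda$, so it has this form. Differentiating $\Lambda$ along $\hth+tg$, $t\ge0$, and along $(1+t)\hth$, $|t|<1$, yields \eqref{eq:VI}. The last claim follows from the substitution $\theta\mapsto\theta(\cdot-w)+w\cdot x-|w|^2/2$, which preserves $\int e^\theta dP_o$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:unbiased}]
The statistic is an even function on $\R^{nd}$ and a supremum of convex functions. So the acceptance region $A$ is symmetric and convex. For such $A$ and convex $G$, the inequality of \citet{H04} states that $\int_AG\,dP_o^n\le P_o^n(A)\int G\,dP_o^n$. Apply it to the log-convex function $G=\prod_if(x_i)$.
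\end{proof}

\subsection{Local bounds and the order of the statistic}

Let $\varrho(t):=e^t-1-t$ and
\[
 \nu:=\sum_{i}\delta_{X_i}-nP_o,\qquad
 \EE(\theta,A):=n\int_A\varrho(\theta)\,dP_o,\qquad \EE(\theta):=\EE(\theta,\R^d),
\]
so that $\Lambda(\theta)=\nu(\theta)-\EE(\theta)$. For $\theta\in\Theta$, the function $g=e^{\theta/2}-1$ is convex, and
\begin{equation}
\label{eq:root}
 g^2\le\varrho(\theta),\qquad \theta\le2g,\qquad \Lambda(\theta)\le2\nu(g)-n\|g\|^2 .
\end{equation}

Let $\phi$ be the density of $P_o$. Put $N(x):=n\phi(x)$ and $S_M:=\{N<M\}$, so $S_n=\R^d$. For $M\ge1$,
\begin{equation}
\label{eq:tail}
 n\int_{S_M}\jx^4e^{\jx/\sqrt\ell}\,dP_o\ \le\ \ell^CM .
\end{equation}
The ball $\B:=\{N\ge\ell^{-d}\}$ has squared radius $2\ell+O(\log\ell)$, and $nP_o(\B^c)\to0$. So the event $\Omega$ that all $X_i$ lie in $\B$ holds w.h.p.

\paragraph{Cells.}
The norms $|v|_x:=(|v|^2+(x\cdot v)^2)^{1/2}$ satisfy $|v|_y\le(1+|y-x|)|v|_x$. Let $B(x,t):=\{y:|y-x|_x\le t\}$, and choose a maximal family of points $x_j$ with disjoint sets $B(x_j,1/30)$. Then the cells $B_j:=B(x_j,0.1)$ cover $\R^d$, and the sets $B_j^*:=B(x_j,0.3)$ have bounded overlap. Moreover,
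\[
 \sup_{B_j^*}\phi\le2\inf_{B_j}\phi,\qquad N_j:=nP_o(B_j)\asymp N(x_j)/\langle x_j\rangle ,
\]
and $\phi\asymp\phi(x_j)$ on $B_j^*$. By a volume comparison, at most $C(1+a)^{(d-1)/2}$ points satisfy $a\le|x_j|^2\le a+1$. We partition $\B$ into sets $A_j\subset B_j$, $j\in J$, where $\#J\le Ck$.

Put $\|g\|_j^2:=P_o(B_j)^{-1}\int_{B_j^*}g^2\,dP_o$, so that $\sum_jN_j\|g\|_j^2\le Cn\|g\|^2$. By the usual interior estimates for convex functions, any $g\in\Theta$ with subgradient $w$ at $y\in B_j$ satisfies
\begin{equation}
\label{eq:interior}
 |g(y)|\le C\|g\|_j,\qquad |w\cdot v|\le C\|g\|_j\,|v|_{x_j}\quad(v\in\R^d).
\end{equation}

\paragraph{Noise.}
Let $Z_j:=N_j^{-1/2}\sup\{|\nu(g1_{A_j})|:g\in\Theta,\|g\|_j\le1\}$. Uniformly bounded, uniformly Lipschitz convex functions on a ball have $\eta$-entropy at most $C\eta^{-d/2}$ in the supremum norm \citep{B76}. For $N_j\ge1$, Dudley's bound truncated at $\eta=N_j^{-2/d}$ controls $\Ex Z_j$, and the Efron--Stein inequality gives $\Var Z_j\le C$. For $N_j<1$ it suffices to count the observations in $A_j$. The result is
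\begin{equation}
\label{eq:Z}
 \Ex Z_j^2\le CV(N_j),\qquad
 V(t):=\begin{cases}1,&d\le3,\\ \log^2(2+t),&d=4,\\ (1+t)^{1-4/d},&d\ge5.\end{cases}
\end{equation}
For $M\ge1$ let $G_M^2:=C(1+\sum Z_j^2)$, the sum running over all $j\in J$ for which $A_j$ meets $S_M$. On $\Omega$, the Cauchy--Schwarz inequality shows that
\begin{equation}
\label{eq:noise}
 |\nu(g_1-g_2)|\ \le\ G_M\sqrt n\,\bigl(\|g_11_{S_{2M}}\|+\|g_21_{S_{2M}}\|\bigr)
 \quad\text{if $g_1,g_2\in\Theta$ agree outside $S_M$}.
\end{equation}
Here the term $1$ in $G_M^2$ accounts for $\B^c$. Counting cells, we obtain
\begin{equation}
\label{eq:G}
 \Ex G_M^2\ \le\ C\ell^{(d-1)/2}\log(M\ell)\,V(M).
\end{equation}

Let $U:=\sum_{j\in J}(\#\{i:X_i\in A_j\}-2N_j)_+$. Binomial tail bounds give $\Ex U\le C\sum_{j\in J}e^{-cN_j}\le C\ell^{(d-1)/2}\log\ell$. If $\theta\in\Theta$ and $|\theta|\le b$ on $\B$, then by \eqref{eq:interior},
\begin{equation}
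\label{eq:squares}
 \sum_i\theta(X_i)^21_{\B\cap S_M}(X_i)\ \le\ Cn\|\theta1_{S_{2M}}\|^2+b^2U .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}(a)]
By \eqref{eq:root} and \eqref{eq:noise}, $T\le G_n^2$ on $\Omega$. For $d\le4$ the upper bounds follow from \eqref{eq:G}. For $d\ge5$ they follow from \eqref{eq:Z} and $\sum_jP_o(B_j)^{1-4/d}<\infty$.

For the lower bounds let $R:=\sqrt\ell$ if $d\le4$, and $R:=10$ otherwise. Let $\Psi(x):=R^{1/2}\chi(|x|^2)$, where $\chi(t)=e^{t/4}$ for $t\le R^2$ and $\chi$ is continued by its tangent. Then $\Psi\in\Theta$ and $\|\Psi\|^2\le CR^{d+1}$. The shell $\{R/2\le|x|\le R\}$ contains at least $cR^{d+1}$ disjoint boxes $Q$ with radial side $c/R$ and other sides $c$. On such a box $\Psi\asymp P_o(Q)^{-1/2}$. In coordinates which make $Q$ the unit cube, the Hessian of $\Psi$ is at least $cP_o(Q)^{-1/2}I_d$.

With the classes $\mathcal U(Q)$ of Lemma~\ref{lem:box}, it follows that all functions
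\[
 g\ =\ \Psi+c\sum_QP_o(Q)^{-1/2}u_Q,\qquad u_Q\in\mathcal U(Q),
\]
are convex and satisfy $0\le g\le2\Psi$. Since $nP_o(Q)\ge n^{1/3}$, and $nP_o(Q)\asymp n$ if $d\ge5$, that lemma gives $\Ex\sup_g\nu(g)\ge c\sqrt n\,\omega(n)R^{d+1}$. By the Efron--Stein inequality, the variance of this supremum is at most $CnR^{d+1}$. So the lower bound also holds w.h.p., with a smaller $c$. For fixed $t>0$, the function $\theta=t\,\omega(n)g/\sqrt n$ lies between $0$ and $n^{-c}\jx^2$, whence $\EE(\theta)\le Ct^2\omega(n)^2R^{d+1}$. Choosing $t$ small yields $T\ge c\,\omega(n)^2R^{d+1}$ w.h.p.
\end{proof}

\subsection{A restricted problem}

We now know that $c\ell\le m\le n^{1-c}$. Let $K:=\{\theta\in\Theta:\EE(\theta)\le2m\}$. Apply \eqref{eq:interior} to $e^{\theta/2}-1$, first at the origin and then on all cells. Using also $\theta_+^2\le2\varrho(\theta)$, we see that every $\theta\in K$ satisfies
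\begin{equation}
\label{eq:K}
 |\theta(0)|\le C\sqrt{m/n},\qquad \theta\ge-C\sqrt{m/n}\,\jx,\qquad
 \sup_\B\theta\le C\log m,\qquad n\|\theta\|^2\le Cm .
\end{equation}
The lower bound holds for the supporting affine functions at $0$ as well. The set $K$ is convex, and compact for locally uniform convergence.

For $\theta\in K$ define
\[
 q_\theta:=\theta1_\B-\int_\B\theta\,dP_o,\qquad
 \Pi(\theta):=\EE(\theta,\B)+n\int_{\B^c}(e^\theta-1)\,dP_o,\qquad
 \tilde\Lambda(\theta):=\sum_iq_\theta(X_i)-\Pi(\theta).
\]
Then $\tilde\Lambda=\Lambda$ on $\Omega$, $|\Pi|\le Cm$, and $|q_\theta|,|\theta1_\B|\le b:=C\log m$. Let $\tth$ be the unique maximiser of $\tilde\Lambda$ on $K$, and put $F:=\tilde\Lambda(\tth)$ and $q:=q_{\tth}$. Since $\varrho''(\theta)\ge1/2$ on $\B$,
\begin{equation}
\label{eq:strong}
 \tilde\Lambda(\theta)\ \le\ F-(n/4)\|q_\theta-q\|^2\qquad(\theta\in K).
\end{equation}

Let $F^{(i)}$ and $q^{(i)}$ be the corresponding objects when the $i$-th summand is omitted and $\Pi$ is unchanged. Comparing the two maximisers gives
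\begin{equation}
\label{eq:loo}
 F-F^{(i)}=q^{(i)}(X_i)+R_i,\qquad 0\le R_i\le\Delta_i:=q(X_i)-q^{(i)}(X_i),\qquad n\|q-q^{(i)}\|^2\le Cb .
\end{equation}
As $q^{(i)}$ is centred and independent of $X_i$,
\[
 \sum_i\Ex\Delta_i\ =\ \Ex\sum_iq(X_i)\ \le\ W:=\Ex\sup_{\theta\in K}\sum_iq_\theta(X_i).
\]
Hence the Efron--Stein inequality yields
\begin{equation}
\label{eq:var}
 \Var F\ \le\ \sum_i\Ex(F-F^{(i)})^2\ \le\ Cm+4bW .
\end{equation}
This bound does not use convexity of $\Pi$.

We have $W\le\Ex F+Cm$. Since $F\le m$ with probability at least $1/2-o(1)$, also $\Ex F\le m+2\sqrt{\Var F}$. Together with \eqref{eq:var} this gives
\begin{equation}
\label{eq:W}
 W\le Cm,\qquad \Var F\le Cbm,\qquad F\le(1+o_p(1))m .
\end{equation}
On $\Omega$, the function $t\mapsto\Lambda(t\tth)$ on $[0,1]$ is maximal at $1$, so $\nu(\tth)\ge n\int\tth(e^{\tth}-1)\,dP_o$. From $t(e^t-1)\ge2\varrho(t)-t_-^3/6$ and \eqref{eq:K} we get $F\ge\EE(\tth)-o(m)$. Thus w.h.p.\ the constraint $\EE\le2m$ is inactive, and by concavity,
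\begin{equation}
\label{eq:same}
 \hth=\tth\ \text{ and }\ T=F\quad\text{w.h.p.},\qquad T=(1+o_p(1))m .
\end{equation}

\subsection{The estimator in the tails}

For $1\le M\le cn$ let $\hth_M$ be the supremum of all affine functions which support $\hth$ at a point of the ball $\{N\ge M\}$. For $M\ge1$ put
\[
 e(M)\ :=\ \EE(\hth,S_M)+m\int_{S_M}\jx^2\,dP_o+Mm/n .
\]

\begin{Lemma}
\label{lem:local}
Let $\eta>0$. If $d\le4$ and $M=\ell^a$ with fixed $a>0$, then $e(2M)$ and $T-\Lambda(\hth_M)$ are $O_p(\ell^{(d-1)/2+\eta})$. If $d\ge5$ and $M=n^a$ with fixed $a\in(0,1)$, both are $O_p(M^{1-4/d}n^\eta)$. In either case, w.h.p.,
\begin{equation}
\label{eq:LM}
 |\hth_M|\le L_M\jx\qquad\text{with}\quad L_M:=C\ell\sqrt{e(2M)/M}.
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof]
We work on $\Omega\cap\{\hth\in K\}$. There $\hth_M=\hth$ outside $S_M$, and $-C\sqrt{m/n}\,\jx\le\hth_M\le\hth$. Hence
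\begin{equation}
\label{eq:L2tail}
 n\|\hth1_{S_{2M}}\|^2+n\|\hth_M1_{S_{2M}}\|^2\ \le\ Ce(2M).
\end{equation}
By monotonicity of subgradients, the largest slope of $\hth$ on the ball $\{N\ge M\}$ occurs on its boundary. The cells there have $N_j\ge cM/\sqrt\ell$, so \eqref{eq:interior} gives \eqref{eq:LM}.

Next,
\[
 0\ \le\ T-\Lambda(\hth_M)\ =\ \nu(\hth-\hth_M)-n\int_{S_M}\bigl(\varrho(\hth)-\varrho(\hth_M)\bigr)\,dP_o ,
\]
and the integrand is at least $-C(m/n)\jx^2$. Put $\tau_M:=CG_M\sqrt{e(2M)}+\ell^CMm/n$. By \eqref{eq:tail}, \eqref{eq:noise} and \eqref{eq:L2tail},
\[
 T-\Lambda(\hth_M)\le\tau_M,\qquad
 \EE(\hth,S_{M'})\le\tau_M+\EE(\hth_M,S_{M'})\quad(1\le M'\le M).
\]
If $L_M\le\ell^{-1/2}$, then \eqref{eq:tail} and \eqref{eq:LM} turn the second inequality into
\begin{equation}
\label{eq:recursion}
 e(M')\ \le\ CG_M\sqrt{e(2M)}+\ell^CMm/n+\ell^C(M'/M)\,e(2M).
\end{equation}
In view of \eqref{eq:G}, it remains to prove the bounds for $e$.

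Let $d\le4$. If $M'$ is a power of $\ell$ and $M/M'$ is a sufficiently large power of $\ell$, then $e(2M)\le3m$, and \eqref{eq:recursion} gives
\[
 e(M')\ \le\ O_p\bigl(\ell^{(d-1)/2}\log^3\ell\bigr)^{1/2}e(2M)^{1/2}+o(1).
\]
A fixed number of iterations, depending on $\eta$, proves the claim.

Let $d\ge5$. Consider the assertion $e(n^a)=O_p(n^{(1-4/d)a+3\eta})$. It holds for $1-\eta\le a\le1$, because $e(n)\le Cm$. Suppose it holds for some $a<1$ with $4a/d>3\eta$. Then \eqref{eq:recursion} applies with $2M=n^a$ and $M'=n^{a-\eta}$. Up to powers of $\ell$, its three terms are $O_p(n^{(1-4/d)a+2\eta})$. So the assertion holds for $a-\eta$. As $\eta$ may be arbitrarily small, the claim follows.
\end{proof}

We record two consequences. Take $M=\ell^{100}$ if $d\le4$, and $M=n^{1-2/d}$ if $d\ge5$. Then $e(2M)=o_p(m)$, $\Lambda(\hth_M)=m+o_p(m)$ and $\ell L_M=o_p(1)$.

First, uniformly in $t\in[0,2]$,
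\[
 T\ \ge\ \Lambda(t\hth_M)\ =\ t\,\nu(\hth_M)-t^2n\|\hth_M\|^2/2+o_p(m),
\]
with equality up to $o_p(m)$ at $t=1$. This forces both $\nu(\hth_M)$ and $n\|\hth_M\|^2$ to be $2m+o_p(m)$. By \eqref{eq:L2tail} and $|\int\hth\,dP_o|=\EE(\hth)/n$, we conclude that
\begin{equation}
\label{eq:norm}
 n\|q\|^2=2m+o_p(m),\qquad n\|q-\tth\|^2+n\|\tth1_{S_{2M}}\|^2=o_p(m).
\end{equation}
All these quantities are bounded by $Cm$, so \eqref{eq:norm} also holds in mean.

Second, functions in $K$ are uniformly $o(1)$ outside $S_M$, and at least $-o(1)$ on $\B$. Hence $\Delta_i\le(\tth_+1_{\B\cap S_M})(X_i)+\eta_n$ with deterministic $\eta_n\to0$. It follows that $\Delta_i^2\le2\eta_n\Delta_i+4(\tth^21_{\B\cap S_M})(X_i)$. By \eqref{eq:squares}, \eqref{eq:W}, \eqref{eq:norm} and $b^2\Ex U=o(m)$,
\begin{equation}
\label{eq:remainder}
 \sum_i\Ex R_i^2\ =\ o(m).
\end{equation}

\subsection{Limit theorems}

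\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}(b)]
Let $\FF_i:=\sigma(X_1,\ldots,X_i)$, and define the random function $g_i:=\Ex(q^{(i)}\mid\FF_{i-1})$. By \eqref{eq:loo}, the $i$-th martingale difference of $F$ is $g_i(X_i)+\Ex(R_i\mid\FF_i)-\Ex(R_i\mid\FF_{i-1})$. So \eqref{eq:remainder} gives
\begin{equation}
\label{eq:martingale}
 F-\Ex F\ =\ \sum_ig_i(X_i)+o_p(\sqrt m).
\end{equation}
The sum is a martingale with increments bounded by $b=o(\sqrt m)$ and conditional variance $\sum_i\|g_i\|^2$. We show that the latter is asymptotically deterministic and of order $m$.

Fix $i$. Let $\tilde\Lambda'$, $\tth'$ and $q'$ be computed after replacing $X_i,\ldots,X_n$ with independent copies, and put $O_i:=n\langle q,q'\rangle$. By \eqref{eq:loo},
\[
 \Ex(O_i\mid\FF_{i-1})\ =\ n\|\Ex(q\mid\FF_{i-1})\|^2\ =\ n\|g_i\|^2+O(\sqrt{bm}).
\]
For $\lambda\ge0$ let
\[
 F_\lambda\ :=\ \max_{\theta,\theta'\in K}\bigl\{\tilde\Lambda(\theta)+\tilde\Lambda'(\theta')+\lambda n\langle q_\theta,q_{\theta'}\rangle\bigr\}.
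\]
We have $|n\langle q_\theta,q_{\theta'}\rangle-O_i|\le C\sqrt{mn}\,(\|q_\theta-q\|+\|q_{\theta'}-q'\|)$. Hence \eqref{eq:strong} implies
\[
 0\ \le\ F_\lambda-F_0-\lambda O_i\ \le\ C\lambda^2m .
\]
Now $F_\lambda$ is again a maximum of sums of independent centred terms plus a deterministic penalty. The argument for \eqref{eq:var} therefore gives $\Var F_\lambda\le Cbm$. Consequently $\sqrt{\Var O_i}\le C\sqrt{bm}/\lambda+C\lambda m$. With $\lambda=(b/m)^{1/4}$ this is $o(m)$, uniformly in $i$. Thus
\[
 \sum_i\|g_i\|^2\ =\ s_n^2+o_p(m),\qquad s_n^2:=n^{-1}\sum_i\Ex O_i .
\]

By \eqref{eq:norm}, $0\le\Ex O_i\le(2+o(1))m$. For a lower bound, note that $\tth'$ is independent of $X_i,\ldots,X_n$. By \eqref{eq:strong} and exchangeability,
\[
 \frac n4\,\Ex\|q-q'\|^2\ \le\ \Ex\tilde\Lambda'(\tth')-\Ex\tilde\Lambda(\tth')
 \ =\ \frac{n-i+1}{n}\,\Ex\sum_lq(X_l)\ \le\ Cm\,\frac{n-i+1}{n}.
\]
So $\Ex O_i\ge m$ for $i\ge(1-c)n$, and $s_n^2\ge cm$. The martingale central limit theorem \citep[Section~3.2]{HH80} and \eqref{eq:same} show that $(T-\Ex F)/s_n$ is asymptotically standard Gaussian. This implies $m=\Ex F+o(s_n)$.
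\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:linear}]
Fix $\eta>0$. For $\theta\in K$, the integers $z_j:=\lceil\|\theta\|_j\sqrt{N_jk/m}\,\rceil$, $j\in J$, satisfy $\sum_jz_j^2\le Ck$. There are at most $e^{Ck}$ such vectors. Given $z_j$, the bound \eqref{eq:interior} shows that $\theta$ can be approximated on $A_j$, with uniform error $\eta z_j\sqrt{m/(N_jk)}$, by one of $C_\eta$ functions. Hence $\{q_\theta-\Ex q:\theta\in K\}$ has a $C\eta\sqrt{m/n}$-net $\mathcal A$ with at most $\exp(C_\eta k)$ elements.

For $a\in\mathcal A$ let $F(a):=\max_K\{\tilde\Lambda(\theta)+(n/4)\langle a,q_\theta\rangle\}$. By \eqref{eq:strong}, $0\le F(a)-F-(n/4)\langle a,q\rangle\le n\|a\|^2/16$. Subtracting expectations gives
\begin{equation}
\label{eq:net}
 (n/4)\langle a,q-\Ex q\rangle\ \le\ n\|a\|^2/16+|F(a)-\Ex F(a)|+|F-\Ex F| .
\end{equation}

We use Talagrand's inequality in the two-sided form of \citet{KR05}. It states that a supremum $Z$ of sums of independent centred terms, with terms bounded by $b$ and variances of the sums bounded by $v$, satisfies
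\[
 \Pr(|Z-\Ex Z|>t)\ \le\ 2\exp\bigl(-ct^2/(v+b\,\Ex Z+bt)\bigr).
\]
Fix $\eta'>0$. Split $K$ into at most $C/\eta'$ sets on which the penalty $\Pi(\theta)-(n/4)\langle a,q_\theta\rangle$ varies by at most $\eta'm$, and apply the inequality on each set, where $v,\Ex Z\le Cm$. Then $F(a)$ is within $2\eta'm$ of a constant, except with probability $C_{\eta'}\exp(-c_{\eta'}m/b)$. Since $\Var F(a)\le Cbm$, that constant is within $3\eta'm$ of $\Ex F(a)$.

For $d\ge4$, Theorem~\ref{thm:clt}(a) gives $m/(bk)\to\infty$. So a union bound yields $\max_{a\in\mathcal A}|F(a)-\Ex F(a)|=o_p(m)$. Taking $a$ closest to $q-\Ex q$ in \eqref{eq:net} gives $n\|q-\Ex q\|^2\le C\eta m+o_p(m)$. As $\eta$ is arbitrary and the left side is at most $Cm$,
\[
 n\,\Ex\|q-\Ex q\|^2\ =\ o(m).
\]
Therefore each $g_i$ in \eqref{eq:martingale} may be replaced with $\Ex q$, and $s_n^2\sim n\|\Ex q\|^2\sim2m$. The function $\Ex\tth$ is convex and rotation invariant, and $n\|\Ex\tth-\Ex q\|^2=o(m)$ by \eqref{eq:norm}. Its standardisation $\psi_n$ has all the stated properties.
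\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:pitman}]
Up to $o(1)$ in $L^2(P_o)$, the function $\psi_n$ is bounded by $b\sqrt{n/m}=o(\sqrt n)$. So Lindeberg's condition holds. The power formula follows from Le Cam's third lemma, applied along subsequences on which $\langle\psi_n,h\rangle$ converges.

Let $d\ge5$. By \eqref{eq:interior}, we may assume that $\psi_n\to\psi$ weakly and locally uniformly. W.h.p.,
\[
 m/2\ \le\ \nu(\hth)\ \le\ \sum_{j\in J}Z_j\sqrt{N_j}\,\|\hth\|_j+o(m).
\]
By \eqref{eq:Z} and the Cauchy--Schwarz inequality, the terms with $|x_j|>R$ contribute at most $m/4$ with probability at least $1/2$, if $R$ is a large constant. If $\psi=0$, the other terms contribute $o_p(m)$ by Theorem~\ref{thm:linear}. Hence $\psi\ne0$. Being centred, convex and rotation invariant, $\psi$ has a distributional Hessian whose Gaussian mean is a positive multiple of $I_d$.

We finish with the interpolation behind the correlation inequality of \citet{Hu97}. Let $\Gamma(t):=\Ex\psi(X)h(X_t)$, where $X,X_t$ are standard Gaussian with cross-covariance $tI_d$. Then $\Gamma(0)=\Gamma'(0)=0$. For $0\le t<1$, the derivative $\Gamma''(t)$ is the integral of the joint density against the trace of the product of the two Hessian measures. It is nonnegative, and positive at $t=0$ unless $h$ is affine. So $\langle\psi,h\rangle=\Gamma(1)>0$.
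\end{proof}

\subsection{Separation rates}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}(a)]
For the lower bound take the functions $e_j$ and their Gram matrix $\Gamma$ from Lemma~\ref{lem:ridge}. Let $\xi_j$ be independent Bernoulli variables with mean $p=k^{-1/2}$. For $t\in(0,1)$ put $\theta_\xi:=tn^{-1/2}\sum_j\xi_je_j$, and let $P_\xi\in\PP$ have density $f_\xi\propto e^{\theta_\xi}$. We have $0\le\theta_\xi\le n^{-1/5}\jx$, and $\theta_\xi$ vanishes on a set of $P_o$-measure $1-o(1)$. Hence, w.h.p.,
\[
 nH^2(P_\xi)\ \ge\ n\Var_{P_o}\bigl(\sqrt{f_\xi}\bigr)\ \ge\ cn\|\theta_\xi\|^2\ \ge\ ct^2\sum_j\xi_j\ \ge\ ct^2\sqrt k .
\]
Moreover, $\langle f_\xi,f_{\xi'}\rangle-1\le\langle e^{\theta_\xi}-1,e^{\theta_{\xi'}}-1\rangle\le2\langle\theta_\xi,\theta_{\xi'}\rangle+n^{-2}$. The entries of $\Gamma$ are nonnegative and its row sums are bounded. So the null second moment of the likelihood ratio of $\Ex P_\xi^n$ is at most $1+o(1)$ times
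\[
 \Ex\exp(2t^2\xi^\top\Gamma\xi')\ \le\ \Ex\exp\Bigl(Cpt^2\sum_j\xi_j\Bigr)\ \le\ \exp(Ckp^2t^2)\ =\ e^{Ct^2},
\]
where $\xi'$ is an independent copy of $\xi$. For small $t$, the total variation distance between $\Ex P_\xi^n$ and $P_o^n$ is thus below $\eta/2$.

For the upper bound, cut each $A_j$ into at most $C_t$ bins of $|\cdot|_{x_j}$-diameter at most $t$, and add $\B^c$ as one more bin. Let $\bar f$ be the binwise $P_o$-average of $f$, and let $\bar H^2:=\|\bar f^{1/2}-1\|^2$. Since $\sqrt f-1$ is convex, \eqref{eq:interior} gives $\|(f^{1/2}-\bar f^{1/2})1_\B\|\le CtH$. Furthermore,
\[
 \int_{\B^c}(\sqrt f-1)^2dP_o\ \le\ P(\B^c)+P_o(\B^c)\ \le\ 2\int_{\B^c}(\bar f^{1/2}-1)^2dP_o+3P_o(\B^c).
\]
For a small fixed $t$ we obtain $H^2\le4\bar H^2+o(1/n)$. A given distribution on $k'$ points can be tested against all distributions at Hellinger distance at least $h$, with error probabilities at most $1/3$, from $C\sqrt{k'}/h^2$ observations \citep{DKW18}. Apply this with $k'\le Ck$ to a fixed number of subsamples and take a majority vote.
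\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}(b,c)]
Part (c) follows from the shift formula in Lemma~\ref{lem:basic} and Theorem~\ref{thm:clt}(b), because $D_n\asymp n|w_n|^2$.

For (b), let $Y_1,\ldots,Y_n$ be a sample from $P=P^{(n)}$, with statistic $T^Y$. Since $\int f^{-1/2}dP=1-H^2/2$, Markov's inequality gives
\begin{equation}
\label{eq:NP}
 \Pr\Bigl(\sum_i\log f(Y_i)\le D_n/2\Bigr)\ \le\ e^{-D_n/4}.
\end{equation}
As $T^Y\ge\sum_i\log f(Y_i)$, we may assume $D_n\le4m$. The mixture $(1-1/n)P_o+n^{-1}\NN(Y_i,I_d)$ shows that $T^Y\ge|Y_i|^2/2-\ell-1$. So the test rejects if some $|Y_i|>\ell^3$, and we consider only the complementary event.

Let $\B':=\{|x|\le10\ell^3\}$ and $\eps:=\ell^6/\sqrt n$. By \eqref{eq:interior} at the origin, $\sqrt f\ge1-C\sqrt{m/n}\,\jx$. Hence $P=(1-\eps)P_o(\cdot\mid\B')+\eps P'$ for some distribution $P'$. The conditioning on $\B'$ is negligible, since $P_o(\B'^c)$ decays faster than any power of $n$. We therefore couple the samples as follows: independently with probability $\eps$, the observation $X_i$ is replaced with $X_i'\sim P'$.

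Let $M=\ell^{100}$ and $\theta:=\hth_M1_{\B'}$, computed from the $X_i$. By \eqref{eq:LM}, $\sup|\theta|\le\ell^{-20}$ w.h.p. Let $\varphi\le\log f$ be the maximum of affine functions supporting $\log f$ at the $Y_i$. By \eqref{eq:slope}, $\varphi(x)\le3\ell^3|x|$, so $n\int_{\B'^c}\exp(\varphi+\hth_M)\,dP_o=o(1)$. The candidate $\varphi+\hth_M$ thus gives
\[
 T^Y\ \ge\ \sum_i\log f(Y_i)+\Bigl(\sum_i\theta(Y_i)-n\int\theta\,dP\Bigr)-n\int\varrho(\theta)\,dP-o(1).
\]
Put $I:=n\int\theta^2|f-1|\,dP_o$. Then $n\int\varrho(\theta)\,dP\le\EE(\hth_M)+I$. Given the $X_i$, the bracket has mean $(1-\eps)\nu(\hth_M)+o(1)$, where $\nu(\hth_M)=O_p(m)$. Its conditional variance is at most
\[
 2\eps\sum_i\theta(X_i)^2+2n\eps\int\theta^2dP'\ \le\ 2I+O_p(\eps m)
\]
by \eqref{eq:squares}. Since $\eps m=o(\sqrt m)$,
\begin{equation}
\label{eq:gain}
 T^Y\ \ge\ \Lambda(\hth_M)+\sum_i\log f(Y_i)-O_p(1)(I+1)-o_p(\sqrt m).
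\end{equation}
With $g=\sqrt f-1$ we have $|f-1|\le2|g|+g^2$, so $I\le C\ell^{-20}(\sqrt{mD_n}+D_n)=o(1)$. By \eqref{eq:NP} and Lemma~\ref{lem:local}, for any $\eta'>0$,
\[
 T^Y\ \ge\ T+D_n/2-O_p(\ell^{(d-1)/2+\eta'})-o_p(\sqrt m).
\]
Finally, $\sqrt m\ge c\ell^{(d-1)/2+1/4}$ for $d\in\{1,2,4\}$, and $\sqrt m\asymp\ell$ for $d=3$. The claim follows from Theorem~\ref{thm:clt}(b).
\end{proof}

\subsection{The detection boundary}

\begin{proof}[\bf Proof of Theorem~\ref{thm:boundary}]
Write $\eps=n^{-\beta}$, $\rho=\sqrt r$, $\delta=2/d$ and $P'=\NN(\mu_n,I_d)$. On the sphere $|x|=u\sqrt{2\ell}$ we have $N(x)\asymp n^{1-u^2}$, and the maximal density of $n\eps P'$ is of order $n^{\lambda(u)}$ with $\lambda(u):=1-\beta-(u-\rho)^2$. Define
\[
 E_1:=\max_{u\ge0}\bigl\{\lambda(u)-\delta(1-u^2)_+\bigr\},\qquad
 E_2:=\max_{u\ge0}\min\bigl\{\lambda(u),\,2\lambda(u)-(1-u^2)\bigr\}.
\]
With $z:=\eps\,dP'/dP_o$ we have $(\sqrt f-1)^2\ge c\min(z,z^2)-C\eps^2$. Laplace's method, as in \citet{CW14}, gives
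\begin{equation}
\label{eq:hell}
 nH^2(P^{(n)})\ \ge\ n^{E_2-o(1)}\qquad\text{if }E_2>0 .
\end{equation}
For $\kappa'\in(0,1]$, the difference $E_2-(1-\kappa')$ has the same sign as
\[
 \max_{u\ge0}\bigl\{\kappa'-(u-\rho)^2-(\kappa'-u^2)_+/2\bigr\}-\beta\ =\ \kappa'\beta^*(r/\kappa')-\beta .
\]
For $d\le4$, the theorem follows by taking $\kappa'=1$ and using \eqref{eq:hell}, Theorem~\ref{thm:minimax}(b) and the known impossibility of detection for $\beta>\beta^*(r)$.

Let $d\ge5$ and $\sigma:=1-\kappa$, so that $s_n\asymp n^\sigma$. If $\rho<1-\delta$, then $E_1$ is attained at $u=\rho/(1-\delta)$, and $E_1-\sigma=1/2+2r/(d-2)-\beta$. Otherwise $E_1$ is attained at some $u\ge1$, and then $E_1\ge0$ implies $E_2\ge E_1$. Since $E_1$ is nondecreasing in $\rho$, the difference $\max(E_1,E_2)-\sigma$ has the same sign as $\beta_d(r)-\beta$. For $u>0$, both $\kappa-\delta(1-u^2)_+$ and $\kappa-(\kappa-u^2)_+/2$ are at most $\kappa$ and strictly smaller than $1-(1-u^2)_+/2$. This proves the last assertion of the theorem.

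Let $\xi_i$ be independent Bernoulli variables with mean $\eps$. Put $Y_i=X_i$ if $\xi_i=0$, and $Y_i=X_i'\sim P'$ otherwise. W.h.p.\ all observations satisfy $|x|^2\le C\ell$. Below, a bound with a factor $n^{o(1)}$ means that it holds w.h.p.\ with $n^\eta$ instead, for every $\eta>0$. Lemma~\ref{lem:local}, applied to a finite grid of exponents $a$, gives
\begin{equation}
\label{eq:pointwise}
 \|\hth\|_j+\|e^{\hth/2}-1\|_j\ \le\ n^{o(1)}N(x_j)^{-\delta}
 \qquad\text{for all $j$ with }N(x_j)\ge1 .
\end{equation}

\paragraph{Case 1: $\max(E_1,E_2)<\sigma$.}
Condition on the $\xi_i$. Let $\hth'$ and $T'$ be computed from the $n'\sim n$ observations with $\xi_i=0$. The remaining $X_i$ are independent of $\hth'$, and the $P_o$-mean and variance of $\hth'$ are $O_p(m/n)$. Hence
\[
 T\ \ge\ T'+\sum_i\xi_i\hth'(X_i)\ =\ T'+o_p(n^\sigma).
\]
Let $\check\theta$ be the estimator for the $Y_i$, and let $v:=e^{\check\theta/2}-e^{\hth'/2}$. By \eqref{eq:VI},
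\[
 \sum_{i:\xi_i=0}(\check\theta-\hth')(X_i)\ \le\ n'\int(\check\theta-\hth')e^{\hth'}dP_o\ \le\ -n'\|v\|^2 ,
\]
because the Kullback--Leibler divergence dominates the squared Hellinger distance.

Consider the at most $\ell^C$ cells which meet $\{|x|^2\le C\ell\}$. On such a cell, \eqref{eq:slope}, \eqref{eq:root} and \eqref{eq:interior} give
\[
 \check\theta\ \le\ C\min\bigl\{\ell,\ \|e^{\hth'/2}-1\|_j+\|v\|_j\bigr\}.
\]
Let $\zeta_j$ be the number of indices $i$ with $\xi_i=1$ and $X_i'\in B_j$. We use \eqref{eq:pointwise} for $\hth'$ and maximise over each $\|v\|_j$ to obtain
\[
 T^Y-T'\ \le\ n^{o(1)}\sum_j\zeta_j\min\{1,N(x_j)^{-\delta}\}+C\sum_j\min\{\ell\zeta_j,\ \zeta_j^2/N_j\}.
\]
By Markov's inequality, w.h.p.\ $\zeta_j\le\ell^Cn\eps P'(B_j)$ for all these $j$. So the right side is at most $n^{\max(E_1,E_2)+o(1)}$, and $T^Y\le T+o_p(s_n)$. Together with Lemma~\ref{lem:unbiased}, this shows that the power tends to $\alpha$.

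\paragraph{Case 2: $E_2>\sigma$ and $E_2\ge E_1$.}
Take $M=n^{1/4}$ and $\theta=\hth_M1_{\B'}$. By Lemma~\ref{lem:local}, $T-\Lambda(\hth_M)=o_p(n^\sigma)$, and $\sup|\theta|\le n^{-c}$ w.h.p. As $\eps m=o(\sqrt m)$, the derivation of \eqref{eq:gain} applies unchanged. By \eqref{eq:pointwise} and $|\hth_M|\le|\hth|+C\sqrt{m/n}\,\jx$,
\[
 I\ \le\ n\eps\|\theta\|^2+n^{-c+o(1)}\,n\eps\int\min(1,N^{-\delta})\,dP'\ \le\ C\eps m+n^{E_1-c+o(1)} .
\]
With \eqref{eq:NP} and \eqref{eq:hell} we get $T^Y-T\ge n^{E_2-o(1)}$, and the power tends to one.

\paragraph{Case 3: $E_1>\max(E_2,\sigma)$.}
Here $u:=\rho/(1-\delta)<1$. Put $a:=u\sqrt{2\ell}\,\mu_n/|\mu_n|$ and $M:=N(a)\asymp n^{1-u^2}$. We first show that the bound \eqref{eq:pointwise} is attained near $a$.

Let $g_0(x):=(|x+a|^2-4|a|^2)_+$ and $g_1:=(1+g_0^2)^{1/2}-1\in\Theta$. On the support of $g_1$, the parallelogram law gives
\begin{equation}
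\label{eq:support}
 |x-a|^2\ \le\ 2(|x|^2-|a|^2).
\end{equation}
In particular $g_1\le C\jx^21_{S_M}$, so $\nu(g_1)=O_p(\ell^C\sqrt M)$. Next to $a$ there is a box $Q$ with radial side $c/|a|$ and other sides $c$ on which $1\le g_0\le2$. In its coordinates, the Hessian of $g_1$ is at least $cI_d$. By Lemma~\ref{lem:box} and the Efron--Stein inequality, w.h.p.\ there is a function $u_Q\in\mathcal U(Q)$ such that $g:=g_1+cu_Q$ is convex, nonnegative and satisfies $\nu(g)\ge\ell^{-C}M^{1-\delta}$. By \eqref{eq:VI},
\begin{equation}
\label{eq:forced}
 n\int g\,(e^{\hth}-1)\,dP_o\ \ge\ \ell^{-C}M^{1-\delta}.
\end{equation}

Fix a small $\eta>0$ and let $M':=Mn^{-\eta}$. By Lemma~\ref{lem:basic}, \eqref{eq:slope} and \eqref{eq:K}, w.h.p.\ $\hth(x)\le3\sqrt\ell\,|x|$. So the region $\{|x|^2>C\ell\}$ contributes $o(1)$ to \eqref{eq:forced}. Writing $e^{\hth}-1=\hth+\varrho(\hth)$, we see that the contribution of $S_{M'}$ is at most
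\[
 \ell^C\sqrt{M'e(M')}+C\ell\,e(M')+o(1)\ \le\ n^{o(1)}M'^{\,1-\delta},
\]
which is negligible. Since $n\int g\,dP_o\le\ell^CM$, there is a point $y\notin S_{M'}$ in the support of $g$ with $\hth(y)\ge\ell^{-C}M^{-\delta}$. By \eqref{eq:support}, $|y-a|^2\le4\eta\ell$.

By convexity, $\hth\ge\hth(y)$ on a half-space containing $y$. Its $P'$-probability is at least
\[
 \Phi(-|y-\mu_n|)\ \ge\ n^{-(u-\rho)^2-C\sqrt\eta}.
\]
The half-space depends only on the $X_i$. So w.h.p.\ it contains at least $n^{\lambda(u)-C\sqrt\eta}$ of the new observations. Now
\[
 T^Y\ \ge\ \sum_i\hth(Y_i)\ =\ T-\sum_i\xi_i\hth(X_i)+\sum_i\xi_i\hth(X_i').
\]
The first sum on the right has conditional mean $\eps T$ and, by \eqref{eq:squares}, conditional variance $O_p(\eps m)$. So it is $o_p(n^\sigma)$. By \eqref{eq:K}, the negative terms of the second sum add up to $O_p(n^{1-\beta-\delta}\sqrt\ell)=o_p(n^\sigma)$. Its positive terms add up to at least $n^{E_1-C\sqrt\eta}$. For small $\eta$ this is of larger order than $n^\sigma$, and the power tends to one.
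\end{proof}

\appendix
\section{Technical details}
\label{sec:technical}

\subsection{Fitting noise in a box}

For a box $Q\subset\R^d$ we use affine coordinates in which $Q$ is the unit cube. Let $\mathcal U(Q)$ be the set of $C^2$ functions which vanish outside $Q$ and whose Hessian in these coordinates has norm at most one.

\begin{Lemma}
\label{lem:box}
Suppose that $\phi$ varies by a bounded factor on $Q$, that $P_o(Q)\le1/2$, and that $N_Q:=nP_o(Q)$ is large. Then
\[
 \Ex\sup_{u\in\mathcal U(Q)}\nu(u)\ \ge\ c\sqrt{N_Q}\,\omega(N_Q),\qquad
 \omega(t):=\begin{cases}1,&d\le3,\\ \sqrt{\log t},&d=4,\\ t^{1/2-2/d},&d\ge5.\end{cases}
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Fix a smooth nonzero $w\in\mathcal U(Q)$. For a subcube $D$ with lower corner $z$ and side $h\ge N_Q^{-1/d}$ let $w_D:=h^2w((\cdot-z)/h)$. Then $\nu(w_D)$ has standard deviation $\sigma_D\asymp h^2(N_Qh^d)^{1/2}$, and $Z_D:=\nu(w_D)/\sigma_D$ has a bounded fourth moment. In particular $\Ex|Z_D|\ge c$. For $d\ne4$ take $u=\sum_D\mathrm{sign}(Z_D)w_D$ over a grid, with $h=1$ if $d\le3$ and $h\asymp N_Q^{-1/d}$ if $d\ge5$.

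For $d=4$ we use a stopping argument in the spirit of \citet{AKT84}. Consider the dyadic cubes of side $2^{-l}$, $0\le l\le L:=\lfloor(\log_2N_Q)/8\rfloor$. Let $H_l$ be the sum of $Z_D\nabla^2w_D$ over all cubes of level at most $l$. Call a cube admissible if $\sup_D|H_l|\le t\sqrt L$ for this cube and each of its ancestors $D$, where $l$ is the level of $D$. Then
\[
 u\ :=\ (t\sqrt L)^{-1}\sum_{D\ \text{admissible}}Z_Dw_D\ \in\ \mathcal U(Q).
\]

Fix a point $x$, and let $D_l$ be the cube of level $l$ containing it. The correlation of $Z_{D_l}$ and $Z_{D_{l'}}$ is at most $C4^{-|l-l'|}$ in modulus. A single observation contributes at most $CN_Q^{-1/4}$ to $H_l(x)$. So Rosenthal's inequality gives $\Ex|H_l(x)-H_{l'}(x)|^4\le C|l-l'|^2$. By the maximal inequality of \citet{M76}, such a bound implies $\Ex\max_l|H_l(x)|^4\le CL^2$. Since $\nabla^2w_{D_{l'}}$ is $C2^{l'}$-Lipschitz,
\[
 \sup_{D_l}|H_l|\ \le\ |H_l(x)|+C\max_{l'}|Z_{D_{l'}}| .
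\]
Hence any given cube is inadmissible with probability at most $Ct^{-4}$. For a large constant $t$, it follows that $\Ex Z_D^21\{D\text{ admissible}\}\ge1/2$. On each level the $\sigma_D$ add up to at least $c\sqrt{N_Q}$. Therefore $\Ex\nu(u)\ge c\sqrt{N_QL}$.
\end{proof}

\subsection{Nearly orthogonal kink functions}

\begin{Lemma}
\label{lem:ridge}
There is a family of nonnegative functions $e_j\in\Theta$, of cardinality $\asymp k$, with $\|e_j\|=1$ and $e_j\le C(n\ell)^{1/4}\sqrt\ell\,\jx$. They vanish on $\{|x|^2\le\ell/2\}$, and $\sum_i\langle e_i,e_j\rangle\le C$ for all $j$.
\end{Lemma}

\begin{proof}[\bf Proof]
For each integer $l\in[\ell/2,\ell]$ choose a maximal $1$-separated subset of the sphere $\{|a|^2=l\}$. The total number of points $a_j$ is of order $k$. Let $g_j(x):=(a_j\cdot(x-a_j))_+$ and $e_j:=g_j/\|g_j\|$. Since $\|g_j\|^2\asymp e^{-|a_j|^2/2}/|a_j|$, only the last claim needs proof.

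Where $g_j(x)>0$, we have $s:=|x|^2-|a_j|^2=|x-a_j|^2+2g_j(x)$, and therefore
\[
 e_j(x)\sqrt{\phi(x)}\ \le\ C\ell^{1/4}g_j(x)\exp\bigl(-g_j(x)/2-|x-a_j|^2/4\bigr)\ \le\ C\ell^{1/4}se^{-s/4}.
\]
Integrating the first bound gives $\int e_j\sqrt\phi\,dx\le C\ell^{-1/4}$. For fixed $x$, the sphere with $|x|^2-l=s$ contains at most $C(1+s)^{d/2}$ points $a_j$ with $|x-a_j|^2\le s$. Summing the second bound over $l$ gives $\sum_ie_i\sqrt\phi\le C\ell^{1/4}$. The product of these two estimates bounds $\sum_i\langle e_i,e_j\rangle$.
\end{proof}

\end{document}
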